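# The cost of historically and globally over dynamic free variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic free variables let a monitor for metric first-order temporal logic use tables whose columns change over time. The existing safety rules forbid such tables under the operators *historically* and *globally*. We lift this restriction and study the cost of online evaluation, with constants independent of the operator's interval. Let $N$ and $K$ be the total sizes of the operand's tables and of the verdicts. The cost depends on two patterns, paths and triangles, among the operand's possible sets of columns. With neither pattern, expected time $O(N+K)$ suffices. Without triangles, expected time $O(N^{5/4}+K)$ suffices. With either pattern, no exponent below $5/4$ is possible in the worst case unless the online matrix-vector multiplication conjecture fails. With a triangle, evaluation is also at least as hard as listing the triangles of a graph.

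## 1 Introduction

A runtime monitor checks a system's events against a specification while they are produced. When events carry data and deadlines matter, specifications are often written in metric first-order temporal logic (MFOTL). The verified monitor Verimon [15, 4] evaluates such a formula bottom-up, computing a finite table for each subformula at each time-point. It accepts only *safe* formulas, for which syntactic rules guarantee that these tables exist.

Huerta y Munive [12] enlarges the safe fragment by letting a table's columns vary between time-points. His rules assign to each formula $\beta$ a family $\operatorname{ssfv}\beta$ containing all sets of columns that may occur. This freedom stops at historically ($\mathrm H_I$) and globally ($\mathrm G_I$), whose operand must always have all its free variables as columns: $\operatorname{ssfv}\beta=\{\operatorname{fv}\beta\}$. He proposes to weaken this condition to $\operatorname{ssfv}\beta\subseteq\{\emptyset,\operatorname{fv}\beta\}$ in future work. We ask how far it can be weakened, and at what cost.

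The condition can be dropped entirely without losing finite tables (§3). The real limit is running time, and our main contribution is to locate it. Let $N$ be the total size of the operand's tables and $K$ that of the verdicts. Paths and triangles are two configurations of three members of $\operatorname{ssfv}\beta$, and OMv is the online matrix-vector multiplication conjecture [9].

| $\operatorname{ssfv}\beta$ contains | upper bound | lower bound |
|---|---|---|
| no path and no triangle | $O(N+K)$ | reading and writing the tables |
| a path but no triangle | $O(N^{5/4}+K)$ | $(N+K)^{5/4-o(1)}$ under OMv |
| a triangle | not determined here | as above, and listing triangles |

Thus, under OMv, the first row is exactly the set of families that can be admitted at linear cost, and no family has an exponent strictly between $1$ and $5/4$.

The algorithm for the second row (§4) rests on two facts particular to this setting. Families $\operatorname{ssfv}\beta$ are closed under union, so without triangles any group of members is covered by two of them. Moreover, an intersection of tables can change many times only if the input repeats its rows many times.

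The upper bounds (§6) are unconditional, use hashing, and hold for every operand. The lower bounds (§7) concern the worst operand with a given family and apply to every monitor, whether or not it uses tables. The OMv bound needs intervals that grow with the input. Indeed, for an interval with $w$ elements, the second row also admits time $O(wN+K)$, and we show that the exponent of $w$ is optimal under OMv. We give examples in §5. The proofs have not been mechanised.

**Related work.** Optimised MFOTL monitoring [4] assumes fixed columns, and Raszyk [14] translates other formulas into that setting. Sliding-window algorithms for associative operations [5] minimise the number of operations, which for joins does not control the size of intermediate tables.

The closest result is by Hu, Sintos, Gao, Agarwal and Yang [10]. They join rows that carry validity intervals, given offline. They obtain near-linear time for *r-hierarchical* joins and reduce 3SUM to the others. Our first row is the hereditary version of their class, and our linear algorithm borrows the absorption of small tables into larger ones. Their hardness does not transfer directly, because in our input a row is paid for in every table that contains it.

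Berkholz, Keppeler and Schweikardt [7] maintain hierarchical joins in constant time per update. For other joins they show that, under OMv, updates or enumeration delay cost about $\sqrt N$. Using general maintenance algorithms [1, 2] as black boxes therefore guarantees nothing better than about $N^{3/2}$ in our second row. First-in-first-out updates have been studied too [11, 16], but there a window holds the union of what arrived, whereas here it holds the intersection. We use the standard techniques of periodic rebuilding and of maintaining semijoins with counters [13, 16]. We know of no earlier classification for our problem.

## 2 Metric First-Order Temporal Logic

We recall the part of the logic that we need and fix a cost model. We write $[k]=\{1,\dots,k\}$, so $[0]=\emptyset$.

A trace gives each time-point $i\in\mathbb N$ a finite set of events and a time-stamp $\tau_i\in\mathbb N$. Time-stamps are nondecreasing and unbounded, and the data domain contains $\mathbb N$. Intervals $I\subseteq\mathbb N$ are nonempty, and those of future operators are bounded. A valuation satisfies $\mathrm H_I\beta$ or $\mathrm G_I\beta$ at $i$ if it satisfies $\beta$ throughout the respective *window*

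$$W_i=\{j\le i\mid \tau_i-\tau_j\in I\}\qquad\text{or}\qquad W_i=\{j\ge i\mid \tau_j-\tau_i\in I\}.$$

For a finite set $X$ of variables, an *$X$-table* is a finite set of *rows*, that is, maps from $X$ to the domain. We call $X$ its set of *attributes*. The table represents the valuations whose restriction to $X$ is one of its rows. The natural join $\bowtie$ represents intersection. The join of no tables is the *unit table*, which has no attributes and one row.

In [12], $\beta$ is safe if $\operatorname{ssfv}\beta\neq\emptyset$. For safe $\beta$, the satisfying valuations at each time-point $j$ are represented by a table whose attributes $\operatorname{dfv}_j\beta$, the *dynamic free variables*, form a member of $\operatorname{ssfv}\beta$.

**Evaluators.** Fix a finite family $\mathcal F$ of attribute sets. An *evaluator* of $\mathrm H$ or $\mathrm G$ over $\mathcal F$ receives $I$ and then reads a stream of triples $(\tau_j,X_j,R_j)$, where $X_j\in\mathcal F$ and $R_j$ is an $X_j$-table. Its $i$th *verdict* is the join of all $R_j$ with $j\in W_i$.

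For $\mathrm H$, this verdict falls due once triple $i$ is read. For $\mathrm G$, it falls due once a time-stamp above $\tau_i+\max I$ is read. Due verdicts must be written out before the next triple is read.

For a prefix of the stream, let $N=\sum_j(1+|R_j|)$, and let $K$ be the total number of rows in the due verdicts. Time bounds must hold for every prefix. Their constants may depend on $\mathcal F$ but not on $I$. We use a word RAM in which values and time-stamps fit into a word. Evaluators may be randomised but are always correct. All times are expected times, so dictionary operations cost $O(1)$.

**Known results on joins.** A *join tree* for a family is a tree on its members in which the members containing any given variable form a connected subtree. A family is *hierarchical* if, for any two variables, the subfamilies of members containing them are nested or disjoint. A *cycle* consists of $k\ge3$ distinct members $X_1,\dots,X_k$ and distinct variables $x_1,\dots,x_k$ such that $x_i$ lies in $X_i$ and $X_{i+1}$ but in no other $X_j$, with indices taken modulo $k$. We use three facts about a fixed family.

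- **(F1)** If it has no cycle, it has a join tree [6, 8].
- **(F2)** If it has a join tree, the join of one table per member can be computed in time linear in input plus output [17].
- **(F3)** If it is hierarchical, there is a data structure for one table per member that is built in linear time, inserts or deletes a row in time $O(1)$, and lists the current join $J$ in time $O(1+|J|)$ [7].

## 3 Relaxation of Safety

**Historically and globally.** Both operators intersect finitely many sets of valuations. If each of these sets has a table, then the join of those tables represents the intersection. We can therefore admit every safe $\beta$ by setting

$$\operatorname{ssfv}(\mathrm H_I\beta)=\operatorname{ssfv}\beta\cup\{\emptyset\},\qquad \operatorname{dfv}_i(\mathrm H_I\beta)=\bigcup_{j\in W_i}\operatorname{dfv}_j\beta,$$

and likewise for $\mathrm G_I$. The next lemma shows that the second set belongs to the first family.

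**Lemma 1.** *Every family $\operatorname{ssfv}\beta$ is closed under binary unions.*

*Proof.* We use induction on the definition in [12, Appendix A], extended by the rule above. Each clause returns one of the following:

- a subfamily of $\{\emptyset,X\}$ for some $X$;
- the family of a subformula, possibly with $\emptyset$ added (this covers a disjunction with a closed disjunct);
- the image of a subformula's family under adding fixed variables, or under deleting one variable and renaming the others;
- the pairwise unions of the families of two subformulas.

Each of these is union-closed if the subformulas' families are. ∎

Conversely, let $\mathcal F$ be nonempty and union-closed. Take nullary predicates $q_X$ and predicates $p_X$ applied to the variables of $X$, and put

$$\beta_{\mathcal F}=\bigwedge_{X\in\mathcal F}\bigl(\neg q_X\lor p_X(X)\bigr).$$

The rules of [12] give $\operatorname{ssfv}\beta_{\mathcal F}=\mathcal F\cup\{\emptyset\}$. At a time-point whose events are $q_X$ and the $p_X(u)$ with $u\in R$, the table of $\beta_{\mathcal F}$ is the $X$-table $R$. So every stream prefix over $\mathcal F$ arises from a trace prefix with $N$ events. Lower bounds for evaluators are thus lower bounds for arbitrary monitors of $\mathrm H_I\beta_{\mathcal F}$ and $\mathrm G_I\beta_{\mathcal F}$ that give their verdicts when due.

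**Once and eventually.** These operators take unions over a window, and for them the proposal of [12] is already the limit. Suppose $X,Y\in\mathcal F$ are nonempty and $x\in X\setminus Y$. Consider the valuations that are $0$ throughout $X$ or $1$ throughout $Y$. This union of two one-row tables has no table. The variable $x$ takes infinitely many values in it, so $x$ cannot be an attribute. Yet changing $x$ in the all-zero valuation changes membership.

**Paths and triangles.** Let $x,y,z$ be distinct variables, let $z'\notin\{x,y\}$, and put $V=\{z,x,y,z'\}$. Suppose that $A,B,C\in\mathcal F$ satisfy

$$A\cap V=\{z,x\},\qquad B\cap V=\{x,y\},\qquad C\cap V=\{y,z'\}.\tag{1}$$

We call this a *triangle* if $z=z'$ and a *path* otherwise.

**Theorem 2.** *Let $\mathcal F$ be a finite union-closed family, and write $w=|I|$ for bounded $I$. The following hold for each of $\mathrm H$ and $\mathrm G$.*

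**(a)** *If $\mathcal F$ has no path and no triangle, it has an evaluator with time $O(N+K)$.*

**(b)** *If $\mathcal F$ has no triangle, it has an evaluator with time $O(N^{5/4}+K)$, and one for bounded intervals with time $O(wN+K)$.*

**(c)** *If $\mathcal F$ has a path or a triangle and the OMv conjecture holds, then for no $\varepsilon>0$ does it have an evaluator with time $O((N+K)^{5/4-\varepsilon})$ or $O(w^{1-\varepsilon}(N+K))$.*

**(d)** *If $\mathcal F$ has a triangle and $c\ge1$, then an evaluator with time $O(N^c+K)$, even just for $I=[1,1]$, lists all $t$ triangles of a graph with $m$ edges in time $O(m^c+t)$.*

The algorithms use the absence of the two patterns as follows.

**Lemma 3.** *Let $\mathcal F$ be union-closed and have no triangle.*

1. *Every nonempty $\mathcal D\subseteq\mathcal F$ has members $X,X'$, possibly equal, with $X\cup X'=\bigcup\mathcal D$.*
2. *Every nonempty subfamily of $\mathcal F\cup\{\emptyset\}$ has a join tree.*
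3. *If $\mathcal F$ also has no path, every subfamily of pairwise incomparable sets is hierarchical.*

*Proof.* (1) Take a minimal nonempty subfamily of $\mathcal D$ with the same union. If it had three members $A,B,C$, each would contain a variable missing from the other two. Then $A\cup B$, $B\cup C$ and $A\cup C$ would form a triangle.

(2) Given a cycle, the sets $X_1$, $X_2$ and $X_3\cup\dots\cup X_k$ form a triangle on $x_k,x_1,x_2$. Hence there is no cycle, and (F1) applies.

(3) Otherwise the subfamily has members $A,B,C$ and variables $x\in(A\cap B)\setminus C$ and $y\in(B\cap C)\setminus A$. By incomparability there are $z\in A\setminus B$ and $z'\in C\setminus B$. If $z\in C$, we have a triangle on $x,y,z$. If $z'\in A$, we have one on $x,y,z'$. In the remaining case we have a path. ∎

## 4 Implementation of Historically and Globally

We describe the evaluators of Theorem 2 here and analyse them in §6.

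**The queue.** Each window is a range $[l_i,r_i)$ of time-points, with $l_i$ and $r_i$ nondecreasing, and it has been read when its verdict falls due. We keep the window's tables in a first-in-first-out queue. For verdict $i$, we *push* the remaining tables before $r_i$, *pop* those before $l_i$, and *report* the join of the queue. Each table is pushed and popped at most once, and there are at most $N$ reports.

**Phases.** Call $X$ *active* if the queue contains an $X$-table. We divide the operations into *phases*. When a phase starts, the youngest queued $X$-table becomes the *anchor* of $X$, for each active $X$. The phase ends at the first operation that pops an anchor or pushes a table with inactive attributes. We apply that operation to the queue, discard all other state, and start a new phase.

During a phase, the family $\mathcal A$ of active sets is constant. No table pushed in a phase is popped in it, since the anchors would have to leave first. If $\mathcal A$ is empty, every report is the unit table.

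Let $s_0$ be $1+\sum(1+|R|)$, summed over the tables queued when the phase starts. Let $s$ be the same quantity for all tables queued at some time during the phase.

**Births and kills.** A row of the anchor of $X$ is *live* if it belongs to every queued $X$-table. Writing $L_X$ for the live rows, a report must produce $\mathop{\bowtie}_{X\in\mathcal A}L_X$.

The row's *blocker* is the youngest $X$-table in the phase's initial queue that lacks the row. The row is *born* when its blocker is popped, or at the start if it has none. It is *killed* when an $X$-table lacking it is first pushed, which may happen before its birth. A row is live exactly when it has been born and has not been killed. Blockers are computed at the start of the phase, whereas kills are learnt online.

**The linear evaluator.** For each inclusion-maximal $X\in\mathcal A$, define

$$L_X^*=\{u\in L_X\mid u|_Y\in L_Y\text{ for all }Y\in\mathcal A\text{ with }Y\subseteq X\}.$$

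We keep the tables $L^*_X$ in the structure of (F3) and report their join.

**The evaluator with exponent 5/4.** At the start of a phase, put $d=\lceil s_0^{1/4}\rceil$ and *mark* tables of the initial queue in two steps.

1. For each $X\in\mathcal A$, mark the $d$ youngest $X$-tables, or all of them if there are fewer.
2. Scan the other tables from old to young, adding up the numbers of rows that they block. Whenever the sum exceeds $d^2$, mark the current table and reset the sum to zero.

A *segment* starts with the phase and after each pop of a marked table. At its start, let $S_X$ be the current $L_X$. Let $\Delta_X$ be the rows of the anchor of $X$ whose blocker is still queued and precedes the first marked table in the queue. These are the only rows that can be born during the segment.

For every $\mathcal D\subseteq\mathcal A$, we maintain a separate structure for

$$Q_{\mathcal D}=\Bigl(\mathop{\bowtie}_{X\in\mathcal D}(\Delta_X\cap L_X)\Bigr)\bowtie\Bigl(\mathop{\bowtie}_{Y\in\mathcal A\setminus\mathcal D}(S_Y\cap L_Y)\Bigr).\tag{2}$$

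It is built anew for each segment. Put $U=\bigcup\mathcal D$ and compute the $U$-table $J_{\mathcal D}=\mathop{\bowtie}_{X\in\mathcal D}\Delta_X$. Since $U\in\mathcal F\cup\{\emptyset\}$, Lemma 3(2) gives a join tree for $U$ and the members of $\mathcal A\setminus\mathcal D$. If $U$ equals one of those members, we use two adjacent nodes for it. We root the tree at $U$, and store $J_{\mathcal D}$ at the root and $S_Y$ at each other node $Y$.

A stored row is *good* if it satisfies two conditions:

- it is live, which for a root row means that its restrictions to all $X\in\mathcal D$ are live;
- at every child node, some good row agrees with it on their shared attributes.

The good root rows are kept in a list. The good rows at any other node are kept in *buckets*, keyed by their restriction to the attributes shared with the parent. To report, we go through all $\mathcal D$ and list every way of choosing a good root row and then, downwards, a row from each matching bucket.

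**The evaluator for short intervals.** This evaluator needs no phases. Group the time-points by time-stamp, and traverse each group forwards for $\mathrm H$ and backwards for $\mathrm G$. The latter is possible because all verdicts of a group fall due together.

For the first verdict in a group, intersect the window's tables with equal attributes and apply (F2). Each subsequent window equals the previous one or has one more table. Copy the previous verdict or join it with that table.

## 5 Monitoring Examples

The following operands are safe in [12]. Neither its rules nor its proposed extension allow historically to be applied to them.

**Access reviews (linear time).** From time to time, an organisation publishes a list of cleared users or a list of cleared devices. The events $q_1$ and $q_2$ announce these lists, and $p_1$ and $p_2$ give their entries. The pairs that passed every recent review satisfy

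$$\mathrm H_I\bigl((\neg q_1\lor p_1(x))\land(\neg q_2\lor p_2(y))\bigr).$$

Both patterns need at least three variables, so Theorem 2(a) applies. It does so for every safe operand with at most two free variables.

Distributing $\mathrm H_I$ over the conjunction and tabulating both conjuncts would lose this bound. Let $0\in I$, and consider an empty device list, a list of $k$ users and $k$ time-points without events, all with the same time-stamp. Then $N=O(k)$ and $K=0$, but the tables of $\mathrm H_I(\neg q_1\lor p_1(x))$ have more than $k^2$ rows in total.

**Stable routes (exponent 5/4).** Three layers of a network independently announce their working links: from clients $z$ to gateways $x$, from gateways to routers $y$, and from routers to servers $z'$. The routes confirmed by every recent announcement satisfy

$$\mathrm H_I\bigl((\neg q_1\lor p_1(z,x))\land(\neg q_2\lor p_2(x,y))\land(\neg q_3\lor p_3(y,z'))\bigr).$$

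The operand's family contains a path. Each of its members consists of consecutive variables in the order $z,x,y,z'$. A member containing the outer two of any three variables therefore contains the middle one, so there is no triangle. Under OMv, the optimal exponent is $5/4$.

**Stable round trips (a triangle).** Replacing $z'$ by $z$ asks for routes that return to their origin. The family now has a triangle, and Theorem 2(d) applies.

## 6 Correctness and Running Time

We prove parts (a) and (b) of Theorem 2. We first show that restarting at every phase is affordable.

**Lemma 4.** *The sizes $s$ of all phases sum to $O(N)$. All blockers, births and kills of a phase are found in time $O(s)$.*

*Proof.* Fix a table $R$, and consider the completed phases throughout which $R$ is queued.

Suppose that such a phase ends by pushing an $X$-table. That table leaves after $R$, so $X$ stays active as long as $R$ is queued. Hence this happens at most once for each $X$.

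Suppose instead that it ends by popping the anchor of $X$. The anchor is then at the front, so it is $R$ or older than $R$. It was also the youngest $X$-table at a moment when $R$ was queued. It is therefore the last $X$-table pushed no later than $R$, and this case too happens at most once for each $X$.

Adding the phases in which $R$ enters and leaves, and the current phase, $R$ counts towards at most $2|\mathcal F|+3$ phases. There are $O(N)$ phases, so the first claim follows.

To find blockers, scan the $X$-tables from the anchor towards the front, keeping the anchor's rows that are not yet blocked. Attach to each table the list of rows it blocks. The kept rows all lie in the previously scanned table, so each step is linear in the sizes of two consecutive $X$-tables. Births are read off the attached lists. Kills are found by the same procedure, applied to the anchor followed by the pushed $X$-tables. ∎

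**Proof of Theorem 2(a).** Every active set lies in a maximal one, so the tables $L_X^*$ have the same join as the tables $L_X$. The maximal sets are hierarchical by Lemma 3(3).

For each maximal $X$ and active $Y\subseteq X$, index the rows of the anchor of $X$ by their restriction to $Y$. When a row over $Y$ is born or killed, use the index to recheck the affected rows over $X$. Each of them is rechecked at most twice for each $Y$, and each check causes at most one update in (F3).

A phase thus costs $O(s)$ apart from its reports, and each report is linear in one plus its size. Lemma 4 gives the total $O(N+K)$. ∎

The next lemma is the source of the exponent $5/4$.

**Lemma 5.** *A phase has $O(d)$ segments, and $|\Delta_X|\le d^2$ in each of them.*

*Proof.* Consider a row blocked by an $X$-table that step 1 does not mark. The row belongs to every younger $X$-table of the initial queue, and in particular to the $d$ youngest. Their sizes sum to at most $s_0$, so there are at most $s_0/d\le d^3$ such rows for each $X$.

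Every mark in step 2 uses up more than $d^2$ of these rows. Each of the two steps therefore makes at most $|\mathcal A|d$ marks. A run of consecutive unmarked tables causes no reset, so it blocks at most $d^2$ rows. ∎

**Lemma 6.** *If $\mathcal F$ is union-closed and has no triangle, the reports in a segment are correct and each takes time linear in one plus its size. All other work on the segment's structures takes time $O(s_0)$.*

*Proof.* Throughout the segment, $L_X$ is the disjoint union of $S_X\cap L_X$ and $\Delta_X\cap L_X$. Hence the required join is the disjoint union of the tables $Q_{\mathcal D}$ in (2). There are constantly many $\mathcal D$, so we fix one.

*Reports.* By the definition of good rows, every bucket consulted during a report is nonempty. A complete choice of rows agrees along each edge of the join tree. By connectedness it agrees on every variable, and so it forms a row of $Q_{\mathcal D}$. Conversely, the restrictions of a row of $Q_{\mathcal D}$ to the nodes are stored there, and they are good by induction from the leaves. Every row of $Q_{\mathcal D}$ is therefore listed exactly once, in constant time.

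*Construction.* For $\mathcal D=\emptyset$, the table $J_{\mathcal D}$ is the unit table. Otherwise Lemma 3(1) gives $X,X'\in\mathcal D$ with $X\cup X'=U$. We compute $J_{\mathcal D}$ by combining each compatible pair in $\Delta_X\times\Delta_{X'}$ and looking up its restrictions to the other members of $\mathcal D$. By Lemma 5 there are at most $d^4\le16s_0$ pairs. The tree thus stores $O(s_0)$ rows.

One pass from the leaves fills the buckets and gives each row a counter of its violated requirements. We also index each node's rows by their key for each child, and the root's rows by their restriction to each $X\in\mathcal D$. These indexes do not change during the segment.

*Updates.* Rows of $S_Y$ are live at the start and can only be killed. By induction from the leaves, a non-root row can cease to be good but can never become good. Each bucket therefore empties at most once. When it does, we use the index to increment the counters of the matching rows at the parent, and remove those that cease to be good. This visits each row at most once per child.

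A birth or kill in $\Delta_X$, for $X\in\mathcal D$, affects only the matching root rows. This visits each root row at most twice per member of $\mathcal D$, and changes at the root propagate no further. With doubly linked lists, every visit takes constant time. ∎

**Proof of Theorem 2(b).** By Lemmas 4–6, a phase costs $O(s+ds_0)=O(s^{5/4})$ apart from its reports. Summing over the phases gives

$$\sum s^{5/4}\le\Bigl(\sum s\Bigr)^{5/4}=O(N^{5/4}).$$

The reports add $O(N+K)$.

For short intervals, (F2) applies by Lemma 3(2). A table lies in the windows of at most $w$ distinct time-stamps, so the first verdicts of all groups cost $O(wN+K)$. Every other verdict needs a copy or one hash join. This is linear in the previous verdict, the added table and the new verdict. The added table is that of the verdict's own time-point, so these costs sum to $O(N+K)$. ∎

## 7 Lower Bounds

Fix $A,B,C$ as in (1). All attributes outside $V$ receive the value $0$. We write rows over $A$, $B$ and $C$ as pairs $(z,x)$, $(x,y)$ and $(z',y)$, respectively.

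The OMv conjecture concerns multiplying an $n\times n$ Boolean matrix by $n$ vectors, each product being due before the next vector arrives. It asserts that no algorithm with error probability at most $1/3$ does this in time $O(n^{3-\varepsilon})$, for any $\varepsilon>0$. Henzinger, Krinninger, Nanongkai and Saranurak [9, §2.2] show that it implies the same bound for the following problem, called OuMv. Given $M\subseteq[n]^2$ and then $n$ pairs of sets $u,v\subseteq[n]$, decide for each pair, before seeing the next, whether $M\cap(u\times v)\neq\emptyset$.

**Lemma 7.** *Let $T\ge1$ and $E\subseteq[T^2]^2$, and let at most $T$ pairs $u_t,v_t\subseteq[T^2]$ arrive online. A single run of an evaluator for $\mathrm H_{[0,T]}$, or for $\mathrm G_{[1,T]}$, decides online whether $E\cap(u_t\times v_t)\ne\emptyset$, up to and including the first positive answer. The run has $N+K=O(T^4)$.*

*Proof.* Define

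$$A_t=(\{t\}\times u_t)\cup\bigl(([T]\setminus[t])\times[T^2]\bigr),$$

and define $C_t$ likewise from $v_t$. We feed the evaluator the following stream, with one table per time-point. The last two lines form round $t$ and are repeated for $t=1,2,\dots$.

| step | time-stamp | tables, in order |
|---|---|---|
| set-up, for $r=0,\dots,T$ | $r$ | $[r]\times[T^2]$ over $A$, then $[r]\times[T^2]$ over $C$ |
| matrix | $T$ | $E$ over $B$ |
| question $t$ | $T+t-1$ | $A_t$ over $A$, then $C_t$ over $C$ |
| probe $t$ | $T+t$ | $A_t$ over $A$ |

Consider $\mathrm H_{[0,T]}$ first. The window of probe $t$ contains the set-up tables with $r\ge t$, the matrix, and the tables of rounds $1,\dots,t$. Its set-up tables over $A$ intersect to $[t]\times[T^2]$. Intersecting this with $A_t$ leaves $\{t\}\times u_t$, which every earlier $A_r$ contains. Likewise, the $C$-tables intersect to $\{t\}\times v_t$. Whether or not $z=z'$, the verdict has exactly one row for each element of $E\cap(u_t\times v_t)$.

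All other verdicts are empty. Up to time-stamp $T$, every window contains the first table, which is empty. At both time-points of question $t\ge2$, the window contains the disjoint $A$-tables $[t-1]\times[T^2]$ and $A_t$.

Now consider $\mathrm G_{[1,T]}$. Verdicts fall due only at probes, and probe $t$ makes due the two verdicts with time-stamp $t-1$. Their window covers the time-stamps from $t$ to $T+t-1$. It consists of the tables considered above, except for probe $t$ itself, which only repeats $A_t$. Both verdicts therefore equal the one computed above.

The run has $O(T)$ tables with at most $T^3$ rows each, and one table with at most $T^4$ rows. It stops at the first positive answer, so $K\le2T^4$. ∎

A nonempty verdict can be large, so we abandon a run as soon as one appears. We keep these restarts cheap by splitting the matrix into blocks, as is customary in reductions from OMv [9].

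**Proof of Theorem 2(c).** Suppose that an evaluator meets one of the two bounds. We may assume $\varepsilon\le1/4$. A run from Lemma 7 has $w\le T+1$, so in either case it costs $O(T^{5-\varepsilon})$, including the production of its stream.

Take an OuMv instance and pad it so that $n=T^4$, which changes $n$ by at most a constant factor. Split $M$ into $T^4$ blocks of size $T^2\times T^2$, and keep one run for each block.

When a pair $(u,v)$ arrives, visit the blocks in turn. Give each block's run the corresponding parts of $u$ and $v$ as its next round. Answer yes as soon as one block does, skipping the remaining blocks. Answer no if none does. Replace a run by a fresh one when it has answered yes or has completed $T$ rounds.

At most $n=T^4$ runs answer yes. At most $T^4\cdot n/T=T^7$ runs complete $T$ rounds, and at most $T^4$ remain unfinished. The total expected time is therefore

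$$O(T^7\cdot T^{5-\varepsilon})=O(n^{3-\varepsilon/4}).$$

Stopping after three times this bound gives error probability at most $1/3$ by Markov's inequality. This contradicts the OMv conjecture. ∎

**Proof of Theorem 2(d).** Number the vertices, and let $E$ contain each edge as an increasing pair. Feed an empty table at time-stamp $0$, then $E$ over each of $A$, $B$ and $C$ at time-stamp $1$, and finally an empty table at time-stamp $2$. Since $z=z'$, the join of the three middle tables has one row $z<x<y$ for each triangle. This join is the last verdict of $\mathrm H_{[1,1]}$ and the only due verdict of $\mathrm G_{[1,1]}$. In both cases $N=3m+5$ and $K\le t+1$. ∎

Such an evaluator also detects triangles in time $O(m^c)$ with bounded error: answer yes if it lists a triangle or exceeds three times its time bound for $t=0$. The algorithm of Alon, Yuster and Zwick [3] has exponent $2\omega/(\omega+1)$, which is at least $4/3$ for every possible value of the matrix multiplication exponent $\omega$. Extending either bound of Theorem 2(b) to a family with a triangle would improve on it.

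## 8 Conclusion

Historically and globally have finite tables for every safe operand, however its columns change. They can be evaluated in linear time when the operand's family has no path and no triangle. This goes well beyond the condition $\operatorname{ssfv}\beta\subseteq\{\emptyset,\operatorname{fv}\beta\}$ proposed in [12]. Under OMv, no further family can be admitted at a linear cost independent of the interval, and admitting paths raises the exponent to exactly $5/4$.

**Future work.** We have not determined the exponents of families with triangles. We have also not classified the binary operators since, until, trigger and release when both operands have dynamic columns. Our OMv bound uses that verdicts are given when due, so the optimal exponent for offline evaluation remains open. Finally, the evaluators would have to be formalised before they could become part of Verimon.
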